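# Topology Inference: Beyond Jump Independence

Claude

*Autonomous unpublished manuscript*

*Generic identifiability when losses are dependent across connected regions*

**Abstract.** Bowden and Veitch showed that, under a nondegeneracy condition, a multicast tree can be recovered from end-to-end loss when dependence is confined to the links leaving a single router. We allow independent causes of loss to act on connected regions of routers. The regions are unknown, may overlap, and may have any size. We assume a faithfulness condition that holds for almost all parameters. Among such models, we prove that there is exactly one obstruction to identifiability: two adjacent routers lying in the same nonempty set of maximal regions. A single algorithm recovers the tree up to contraction of these links. For example, any tree with $N$ routers is generically identifiable when every connected group of $r$ routers shares a cause of loss, for each $r\le (N+1)/2$. Jump independence is the case $r=1$. We also give a finite-sample guarantee for regions with boundedly many outgoing links.

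## 1. Multicast Tomography

### Notation

- $T$ is a rooted tree whose source has one child. Its leaves are the $m\ge2$ receivers $R$. All other nodes are *routers*, each with at least two children. Link $k$ is the link entering node $k$.
- The *cluster* $R(k)$ is the set of receivers at or below $k$. We identify a tree with its family of clusters.
- For nonempty $A\subseteq R$, the *branch point* $b(A)$ is the lowest node whose cluster contains $A$.
- $A$ *splits* a router $v$ if $R(v)$ meets both $A$ and $R\setminus A$.
- Two sets *overlap* if they intersect and neither contains the other.

### Probes

Link $k$ passes a probe when $Z_k=1$ and blocks it when $Z_k=0$. The state $X_k$ is the product of the link states from the source to $k$. The receiver law is equivalent to the list of probabilities
$$\pi(U)=\Pr(X_i=1\text{ for all }i\in U),\qquad U\subseteq R .$$

### Goal

A *model* is a tree together with a law for $Z$. As in [1, 2], models with the same receiver law are *measurement equivalent*. A class is *topologically determinate* if its measurement equivalent members always have the same tree.

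We seek such a class in which dependence extends over many routers, together with an algorithm that recovers the tree. Sections 3–7 assume that $\pi$ is known exactly. Section 8 treats finite data.

## 2. Previously

### Independent links

In the *classical* model, links are independent with passage probabilities in $(0,1)$. The tree can then be built from the shared transmissions $S(i,j)=\pi(\{i\})\pi(\{j\})/\pi(\{i,j\})$ [3].

### Jump independence

The closest work is that of Bowden and Veitch [1, 2]. In their *Jump Independent* (JI) models, given that a probe reaches a router, the states of its children are independent of the states outside its subtree. They show that for nonempty $U$,
$$\pi(U)=\Pr(X_{\rm top}=1)\prod_{v:\,R(v)\cap U\neq\emptyset}\Pr\big(X_k=1\text{ for each child }k\text{ of }v\text{ with }R(k)\cap U\ne\emptyset\ \big|\ X_v=1\big),\tag{1}$$
where $v$ ranges over routers and "top" is the child of the source.

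A JI model is *agreeable* (AJI) if two conditions hold. Within each sibling set, the shared transmissions are all equal or all distinct. Also, no path between two routers satisfies a certain parameter identity, called invisibility. Their main theorem is that the algorithm SLTD2 recovers the tree of every AJI model.

### Related work and borrowed tools

- Ghita, Argyraki and Thiran [4] allow correlated sets of links, but infer congestion probabilities on a known topology.
- Möbius inversion of path statistics is used for topology inference with independent links in [5, 6]. The incremental way of computing a sparse inverse is from [7, 8].
- Common shocks go back to Marshall and Olkin [9].
- Reading a tree from the members of a set family that overlap no other member is standard for partitive families [10]. Our families are not partitive in general. The main step, in Section 5, is to locate the sibling structure inside them.
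- The assembly of a tree from triples in Section 8 is that of Aho et al. [11].

## 3. Regional Models

### Model principles

Cross traffic or a shared equipment fault can affect several neighbouring routers at once. We therefore let a cause of loss occupy any connected set of routers and act on their links with any joint law. Different causes are independent, but a router may be exposed to many of them.

**Definition (Regions).** A *region* is a nonempty connected set $E$ of routers.

- Its highest router is $t(E)$. A router of $E$ is *lowest* if it has no child in $E$.
- An *exit* is a node outside $E$ whose parent is in $E$.
- The clusters of the exits are the *cells* of $E$. They partition $R(t(E))$.

A *dependence structure* is a family $\mathcal H$ of regions, possibly empty, none of which contains another.

**Definition (Regional models).** A *regional model* on $(T,\mathcal H)$ is built from the following mutually independent ingredients:

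- for each link $k$, a private binary variable $Z^0_k$ with $\Pr(Z_k^0=1)=l_k>0$;
- for each $E\in\mathcal H$, a *cause* $Z^E$. This is a binary vector indexed by the links from routers of $E$ to their children, with any law that gives the all-ones vector positive probability.

The state $Z_k$ is the product of $Z_k^0$ and all the $Z_k^E$ that are defined.

Excluding nested regions loses nothing, since a smaller cause can be absorbed into a larger one. The observer knows neither $T$ nor $\mathcal H$.

### Weights

For $\emptyset\ne A\subseteq Y\subseteq R$, put
$$w_Y(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\log\pi(Y\setminus B).\tag{2}$$
By Möbius inversion, these are the unique numbers satisfying
$$-\log\pi(U)=\sum_{A\subseteq Y:\ A\cap U\ne\emptyset}w_Y(A)\qquad(U\subseteq Y).\tag{3}$$
Any real set function that vanishes at $\emptyset$ has such an expansion. Uniqueness gives
$$w_Y(A)=\sum_{A'\subseteq R:\ A'\cap Y=A}w_R(A').\tag{4}$$

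**Definition (Patterns and faithfulness).** The *pattern family* $\mathcal W=\mathcal W(T,\mathcal H)$ consists of the clusters and, for each $E\in\mathcal H$, the nonempty unions of cells of $E$. Write $\mathcal W|Y$ for the family of nonempty sets $A\cap Y$ with $A\in\mathcal W$. A regional model is *faithful* if $w_Y(A)\neq0$ for every $Y$ and every $A\in\mathcal W|Y$.

**Lemma 1 (Fundamental property of regional models).** Fix $(T,\mathcal H)$.

1. In every regional model, $w_R$ vanishes outside $\mathcal W$.
2. Every positive function on $\mathcal W$, extended by zero, is the $w_R$ of a faithful regional model.
3. For Lebesgue-almost all $l_k$ and laws of the causes, the model is faithful.

*Proof.* (1) By independence, $-\log\pi(U)$ is a sum with one term for each ingredient. The private term of link $k$ is $-\log l_k$ if $U$ meets $R(k)$, and zero otherwise.

A link $k$ of a cause $E$ lies on a path to $U$ exactly when $U$ meets $R(k)$, which is a union of cells. So the term of $E$ depends only on which cells $U$ meets, and vanishes if it meets none. Expand this term as in (3), with cells in place of receivers. Only unions of cells occur, and uniqueness in (3) gives the claim.

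(2) Given $w>0$ on $\mathcal W$, set $l_k=e^{-w(R(k))}$. Each remaining $A\in\mathcal W$ is a union of cells of some region. Add to the cause of one such region an independent shock, of probability $1-e^{-w(A)}$, that blocks the links into the corresponding exits. Then (3) holds with weights $w$. The model is faithful by (4).

(3) The parameter set is convex. Each $w_Y(A)$ is continuous on it and real analytic in its interior. If $A\in\mathcal W|Y$, part 2 shows that this function is not identically zero, so its zero set is null. There are finitely many pairs $(Y,A)$. ∎

In a faithful model, therefore, the support of $w_Y$ is exactly $\mathcal W|Y$. The receiver laws of $(T,\mathcal H)$ form a set of dimension $|\mathcal W|$.

Simple causes can be faithful. Suppose all $l_k<1$, each cause is active with probability $\eta$, and an active cause blocks its links independently with fixed probabilities in $(0,1)$. A cause then contributes $\eta\,p_A+O(\eta^2)$ to the weight of each union $A$ of its cells. Here $p_A>0$ is the probability that, when active, it cuts off exactly $A$. For small $\eta>0$, all weights on $\mathcal W$ are positive.

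## 4. Identifiability Failure: Masked Links

**Definition (Masked link).** A link between two routers is *masked* if they belong to exactly the same members of $\mathcal H$, and to at least one.

To *contract* a masked link $u\to v$, attach the children of $v$ to $u$, and delete $v$ from the tree and from every region.

**Lemma 2 (Masked links leave no trace).** Contracting a masked link preserves the cells of each region, the family $\mathcal W$, and the masked status of every other link. Every regional model on the original pair is measurement equivalent to one on the contracted pair.

*Proof.* Each region contains both of $u,v$ or neither, so its exits and their clusters do not change. The only cluster lost is $R(v)$, which remains a union of cells of a region containing $u$. The merged router has the same memberships as $u$ and $v$. Hence the regions remain incomparable and the other links keep their status.

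Given a model, first absorb $Z_v^0$ into one cause whose region contains $u$. Then, for every $E\ni u$ and every child $k$ of $v$, replace $Z_k^E$ by $Z_v^EZ_k^E$, and discard $Z_v^E$. This is possible because $E$ also contains $v$. The ingredients remain independent, and the product along each path to a receiver is unchanged. ∎

Let $(T^*,\mathcal H^*)$ be the result of contracting all masked links. It has no masked link. Faithfulness is preserved, because both $\pi$ and $\mathcal W$ are.

**Definition (Unmasked regional models).** $\mathcal M_{\rm UR}$ is the class of faithful regional models with no masked link, over all trees and all dependence structures.

## 5. Finding Siblings

The data reveal $\mathcal W$, but not which of its members are clusters. We first describe $\mathcal W$ through the tree, and then find a property of siblings that can be tested without knowing the tree.

### Skeletons

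**Definition (Skeleton).** For nonempty $A\subseteq R$, the *skeleton* $\sigma(A)$ is the set of routers at or below $b(A)$ that $A$ splits.

A cluster has empty skeleton. For any other $A$, the skeleton is a region with top $b(A)$, because every router above a split router is split.

**Lemma 3 (Membership).** Let $A$ be nonempty and not a cluster, and let $E$ be any region. Then $A$ is a union of cells of $E$ if and only if $\sigma(A)\subseteq E$.

*Proof.* Suppose $A$ is a union of cells. Then $b(A)$ is at or below $t(E)$, and $A$ splits no router at or below an exit. So $\sigma(A)\subseteq E$.

Conversely, suppose $\sigma(A)\subseteq E$. The path from $b(A)\in E$ to any $i\in A$ contains an exit $k$. Since $k\notin\sigma(A)$ and $R(k)$ meets $A$, we have $R(k)\subseteq A$. ∎

A *sibling union at $v$* is a nonempty union of clusters of children of $v$. Every cluster is a sibling union. By Lemma 3 with $E=\{v\}$, the sibling unions are exactly the nonempty sets whose skeleton has at most one router.

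### Central sets

**Definition (Central set).** A member $D$ of $\mathcal W$ is *central* if the symmetric difference $A\triangle D$ belongs to $\mathcal W$ for every $A\in\mathcal W$ that overlaps $D$.

**Lemma 4 (Sibling unions are central).** Every sibling union that belongs to $\mathcal W$ is central.

*Proof.* Let $D$ be a sibling union at $v$, and let $A\in\mathcal W$ overlap it. Then $A$ splits $v$. If $b(A)$ were strictly below $v$, then $A$ would lie in one child cluster of $v$. That cluster meets $D$ and so lies inside $D$, contradicting overlap. Since $A$ meets $R(v)$, it follows that $b(A)$ is at or above $v$. Thus $v\in\sigma(A)$.

By Lemma 3, $A$ is a union of cells of some $E\in\mathcal H$ containing $v$. So is $D$, and hence so is the nonempty set $A\triangle D$. ∎

**Lemma 5 (Central sets are sibling unions).** If no link is masked, every central set is a sibling union.

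*Proof.* Let $D\in\mathcal W$ have $|\sigma(D)|\ge2$. We construct a set $A$ showing that $D$ is not central.

*Choosing a region.* The skeleton of $D$ contains some router $v$ together with its parent $u$. By Lemma 3 they lie in a common member of $\mathcal H$. Their link is not masked, so some $E\in\mathcal H$ contains exactly one of them. There are two cases:

- (a) $u\in E$, and $R(v)$ is a cell of $E$;
- (b) $v=t(E)$.

Choose receivers
$$i\in R(v)\cap D,\qquad j\in R(v)\setminus D,\qquad h\in D\setminus R(v).$$
The first two exist because $D$ splits $v$. The third exists because $b(D)$ is at or above $u$.

*Fixing some cells.* We build $A$ as a union of cells of $E$, and write $B=A\triangle D$. Include the cell or cells containing $i$ and $j$. These lie inside $R(v)$. Exclude the cell containing $h$, if there is one. Call all other cells *free*.

However the free cells are decided, $A$ belongs to $\mathcal W$ and overlaps $D$. Moreover $B$ contains $j$ and $h$ but not $i$. So $B$ splits $u$ and $v$, and $b(B)$ is at or above $u$. Switching a free cell complements $B$ on that cell. We can therefore prescribe whether one chosen receiver in each free cell belongs to $B$.

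*Splitting every router of $E$.* Let $x$ be a lowest router of $E$. Its child clusters are cells, and there are at least two of them.

- If one of these cells is free, decide the other free cells below $x$ arbitrarily. Then decide this one so that $B$ splits $x$.
- If none is free, $R(x)$ contains two fixed cells. In case (a) these must be $R(v)$ and the cell of $h$. In case (b) they must be the cells of $i$ and $j$. Either way $R(x)$ contains $i$ and $j$, so $B$ already splits $x$.

Different lowest routers use different cells, so these choices are compatible. Every router of $E$ is at or above a lowest one, and is therefore split by $B$.

*Reaching the top of $E$.* We also need $b(B)$ to be at or above $t(E)$. This already holds if $t(E)\in\{u,v\}$. Otherwise we are in case (a), and $t(E)$ is a proper ancestor of $u$. Take a child $c$ of $t(E)$ off the path to $u$.

If $c\in E$, then $B$ splits $c$ and so meets $R(c)$. If $c$ is an exit, then either $h\in R(c)$ or the cell $R(c)$ is free. In the latter event it is still undecided, because $t(E)$ is not lowest, and we decide it so that $B$ meets it. In all cases $B$ meets $R(c)$ and contains $j$. So it meets two child clusters of $t(E)$, as required.

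*Conclusion.* Decide any remaining cells arbitrarily. Then $\sigma(B)\supseteq E\cup\{u,v\}$, which strictly contains $E$ and so lies in no member of $\mathcal H$. By Lemma 3, $B\notin\mathcal W$. ∎

## 6. Central Set Topology Discovery (CSTD)

**Input:** the receiver law $\pi$.

1. Compute the support of $w_R$.
2. Find the central members of this family.
3. Keep those that overlap no central member.
4. Output the tree having the kept sets as its clusters.
5. Compute in this tree the skeletons of the members of the support. Output the maximal nonempty ones as regions.

**Theorem 1 (Correctness and optimality of CSTD).** Let $M$ be a faithful regional model on $(T,\mathcal H)$.

1. CSTD returns $T^*$. It also returns $\mathcal H^*$, omitting only the regions that consist of a single router with two children.
2. CSTD returns $T$ for every $M\in\mathcal M_{\rm UR}$, so $\mathcal M_{\rm UR}$ is topologically determinate.
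3. If $M$ has a masked link, it is measurement equivalent to a member of $\mathcal M_{\rm UR}$ with a different tree. Thus adding any other faithful regional model to $\mathcal M_{\rm UR}$ destroys determinacy.
4. In exact real arithmetic, CSTD needs $O(m|\mathcal W|)$ values of $\log\pi$ and a number of operations polynomial in $m$ and $|\mathcal W|$.

*Proof.* For part 1, Lemma 2 lets us assume that no link is masked.

*The tree.* Step 1 finds $\mathcal W$. By Lemmas 4 and 5, step 2 finds exactly the sibling unions in $\mathcal W$. Every cluster is among them and overlaps no sibling union, so step 3 keeps it.

Any other central set $D$ consists of at least two, but not all, child clusters of some router $v$. By Lemma 3, $v$ lies in a member of $\mathcal H$. So all sibling unions at $v$ belong to $\mathcal W$ and are central. The union of one child cluster inside $D$ and one outside $D$ overlaps $D$. Hence step 3 discards $D$, and step 4 outputs the tree.

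*The regions.* By Lemma 3, each nonempty skeleton in step 5 lies in a member of $\mathcal H$. If $E\in\mathcal H$ is a single router with two children, all unions of its cells are clusters, so $E$ is not a skeleton.

For any other $E\in\mathcal H$, take the union of all its cells except one below each lowest router. This set splits every router of $E$ and meets at least two child clusters of $t(E)$. Its skeleton is therefore $E$. This proves part 1. Part 2 follows, and part 3 follows from Lemma 2.

*The cost.* For step 1 we add receivers one at a time, as in [7, 8], starting from $Y=\emptyset$. Suppose $w_Y$ is known, and let $Y'=Y\cup\{y\}$. For $B\subseteq Y$, equation (3) gives
$$\log\pi(Y\setminus B)-\log\pi(Y'\setminus B)=\sum_{A\subseteq B}w_{Y'}(A\cup\{y\}).$$
A term can be nonzero only if $A\in(\mathcal W|Y)\cup\{\emptyset\}$, and by faithfulness this family is known. Letting $B$ range over the same family gives a triangular system with unit diagonal and at most $|\mathcal W|+1$ unknowns. The other weights follow from $w_{Y'}(A)=w_Y(A)-w_{Y'}(A\cup\{y\})$. Steps 2–5 use polynomially many set operations. ∎

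## 7. Relationships Between Classes

### Identifiable families

**Corollary 1.** Let $T$ have $N$ routers. CSTD returns $T$ for:

1. every classical model;
2. JI models, for almost every choice of the sibling laws and of the passage probability of the top link;
3. almost every regional model whose regions are all the connected sets of $r$ routers, provided $N\ge2r-1$;
4. almost every regional model whose regions are all the maximal downward paths of routers, provided no router has exactly one router child.

*Proof.* (1) Take $\mathcal H=\emptyset$. All cluster weights are positive.

(2) Take each router as its own region, so that no link is masked. By (1), a JI model with $\pi(R)>0$ is measurement equivalent to a regional model whose causes are its sibling laws. Conversely, regional models with these regions are JI, including the faithful ones of Lemma 1(2). The analyticity argument of Lemma 1(3) therefore applies to the JI parameters.

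(3) Every link between routers has at least $r$ routers on one side. That side contains a connected set of $r$ routers that includes just one end of the link. So no link is masked, and Lemma 1(3) applies.

(4) For a link $u\to v$ between routers, a maximal path through another router child of $u$ contains $u$ but not $v$. Again no link is masked. ∎

The bound in part 3 is sharp. If $N=2r-2$, a link with $r-1$ routers on each side is masked. Part 4 allows dependence across the full depth of the tree.

### What jump independence misses

**Proposition 1.** Let a faithful regional model have a region containing a router $v$ and its parent. Then no measurement equivalent JI model has $R(v)$ as a cluster.

*Proof.* The union of a child cluster of $v$ and the cluster of a sibling of $v$ has nonzero weight, and it overlaps $R(v)$. By (1) and Lemma 1(1), the nonzero weights of a JI model with $\pi(R)>0$ lie on sibling unions of its own tree. These overlap none of its clusters. ∎

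In part 3 of Corollary 1 with $r\ge2$, and in part 4, every link between routers lies in a region. Any tree that explains the data by jump independence misses all these links. CSTD finds them all.

### Dimensions of classes

The table shows the complete binary tree with 8 receivers, with all connected sets of $r$ routers as regions. Dimensions refer to receiver laws. By Lemma 3, they count the nonempty sets whose skeleton has at most $r$ routers.

| $r$ | 1 (JI) | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Dimension | 15 | 27 | 55 | 95 | 175 | 239 | 255 |
| Masked links | 0 | 0 | 0 | 0 | 2 | 2 | 6 |

**Example 1 (Nearly full dimension).** Let the top router have $g\ge3$ router children, each with two receivers, so that $m=2g$. For each of these children, let all the other routers form a region.

No link is masked. By Lemma 3, $\mathcal W$ contains every nonempty set except those taking exactly one receiver from each pair. The dimension is therefore $2^m-1-2^{m/2}$, out of a possible $2^m-1$. For JI models on the same tree it is $2^{m/2}-1+m$.

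### The overlap with AJI

Corollary 1 covers almost all AJI models. No algorithm can cover all of them together with $\mathcal M_{\rm UR}$.

To see this, note that $-\log S(i,j)=\sum_{A\supseteq\{i,j\}}w_R(A)$. In Example 1 every pair of receivers belongs to $\mathcal W$, so positive weights can be chosen to make all the $S(i,j)$ distinct. The same law then comes from an AJI model on the star, whose single sibling law is unrestricted.

One can still fall back on SLTD2 whenever $\pi(R)=0$, or CSTD fails to output a structure whose pattern family is the observed support. This combined rule is correct on $\mathcal M_{\rm UR}$. It errs on an AJI model only if the support is exactly a pattern family of another tree, and such models lie in the null set excluded in Corollary 1(2).

### Why regions must be connected

**Example 2.** Let the top router $t$ have children $u$ and receiver 4. Let $u$ have children $x$ and receiver 3, and let $x$ have receivers 1 and 2. Take the regions $\{t,u\}$ and $\{u,x\}$. No link is masked. The patterns are the unions of $\{1,2\},\{3\},\{4\}$ and the unions of $\{1\},\{2\},\{3\}$.

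Now exchange receivers 3 and 4, and place causes on $\{t,u\}$ and on the disconnected set $\{t,x\}$. Adjacent routers still have different memberships. Yet these causes can produce a shock on every pattern above. So every law with positive weights on those patterns arises on both trees, and Theorem 1 fails if connectivity is dropped.

## 8. Finite Data

For large $U$, the probability $\pi(U)$ may be too small to estimate. We show that small groups of receivers suffice when regions have few cells.

### Restricting to a group of receivers

For $|Y|\ge2$, let $T|Y$ be the induced tree. Its routers are the branch points of pairs in $Y$, and its clusters are the nonempty sets $R(k)\cap Y$. For $E\in\mathcal H$, let $E_Y$ be the set of routers of $T|Y$ that lie in $E$. Let $\mathcal H|Y$ consist of the maximal nonempty sets $E_Y$.

**Lemma 6 (Restriction).** $\mathcal H|Y$ is a dependence structure on $T|Y$, and $\mathcal W|Y=\mathcal W(T|Y,\mathcal H|Y)$.

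*Proof.* The path between two routers of $T|Y$ consists of the surviving routers on their path in $T$. Hence each nonempty $E_Y$ is connected.

Two receivers below $t(E)$ lie in different cells of $E$ exactly when their branch point is in $E$. If $E_Y$ is empty, $Y$ therefore meets at most one cell, and $E$ contributes at most a cluster of $T|Y$.

Otherwise $b(Y\cap R(t(E)))$ lies in $E$ and is the top of $E_Y$. The same receivers of $Y$ then lie below $t(E)$ and $t(E_Y)$. By the branch point criterion, the cells of $E_Y$ are the nonempty intersections of $Y$ with the cells of $E$. Discarding nonmaximal $E_Y$ loses no pattern, since the cells of a subregion are unions of cells of the larger region. ∎

### Local CSTD

**Input:** probe outcomes, an integer $q\ge2$, and a threshold $\gamma$.

1. Estimate $\pi(U)$ by its empirical frequency for all $|U|\le q+1$.
2. For each $Y$ with $3\le|Y|\le q+1$, compute $\hat w_Y$ from (2). Run steps 2–4 of CSTD on the family $\{A:|\hat w_Y(A)|>\gamma/2\}$.
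3. Record the triple $ij|h$ whenever $i,j,h\in Y$ and the tree for $Y$ has a cluster containing $i,j$ but not $h$.
4. Start with $C=R$. Join $i,j\in C$ if $ij|h$ was recorded for some $h\in C$. Make the connected components the child clusters of $C$, and recurse on those with at least two receivers.

The algorithm reports failure if a step is undefined or step 4 finds only one component.

**Theorem 2 (Correctness with finite data).** Let $M$ be a faithful regional model whose regions each have at most $q$ cells. Suppose that $\pi(U)\ge p>0$ for $|U|\le q+1$. Suppose also that every nonzero $w_Y(A)$ with $|Y|\le q+1$ has absolute value at least $\gamma\in(0,1]$. Then, for $0<\delta<1$, given
$$n_p\ \ge\ \frac{3\cdot4^{q+3}}{p\,\gamma^2}\,\log\frac{2m^{q+1}}{\delta}$$
independent probes, Local CSTD returns $T^*$ with probability at least $1-\delta$. It uses $2^{O(q)}n_p\,m^{q+2}$ operations.

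*Proof.* By Lemma 2 we may assume that no link is masked.

*The supports are correct.* Put $\varepsilon=\gamma/2^{q+3}$. By the multiplicative Chernoff bound, a given estimate has relative error at least $\varepsilon$ with probability at most $2e^{-n_pp\varepsilon^2/3}$. There are at most $m^{q+1}$ nonempty sets $U$.

So with probability at least $1-\delta$, every logarithm has error below $2\varepsilon$. The sum (2) has at most $2^{q+1}$ terms, so every weight has error below $\gamma/2$. Step 2 then receives exactly $\mathcal W|Y$.

*Recorded triples are true.* By Lemma 6 and Theorem 1, step 2 returns $T|Y$ with its masked links contracted. Every cluster it reports is thus the intersection of $Y$ with a cluster of $T$.

*Enough triples are recorded.* Let $u\to v$ be a link between routers. Let $b(\{i,j\})=v$ and $h\in R(u)\setminus R(v)$. If neither router lies in a region, the link is unmasked for $Y=\{i,j,h\}$, so $ij|h$ is recorded.

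Otherwise some $E\in\mathcal H$ contains exactly one of $u,v$. The set $\{i,j,h\}$ meets exactly two cells of $E$. Form $Y$ by adding one receiver from each other cell, so that $|Y|\le q+1$. All routers of $E\cup\{u,v\}$ survive in $T|Y$. Thus $E_Y=E$, and this set belongs to $\mathcal H|Y$ because no other member of $\mathcal H$ contains $E$. The link is again unmasked, and $ij|h$ is recorded.

*Assembly.* Suppose step 4 has reached $C=R(u)$. True triples join only receivers in the same child cluster of $u$. For each router child $v$, all pairs with branch point $v$ are joined, so $R(v)$ is connected. The components are therefore the child clusters, and induction gives $T$.

Steps 1–3 use $2^{O(q)}n_pm^{q+1}$ operations. Step 4 uses $O(m^4)$. ∎

The quantities $p$ and $\gamma$ depend on the model and may be small in deep trees.

### Large groups cannot be avoided

SLTD2 rests on pairwise shared transmissions. For regional models, the group size $q+1$ in Theorem 2 is optimal up to a factor of two.

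**Proposition 2.** Let $q=2g-1$ with $g\ge3$. There are models in $\mathcal M_{\rm UR}$, with different trees and $q$ cells per region, that agree on $\pi(U)$ for all $|U|<(q+1)/2$.

*Proof.* Use Example 1 with each possible pairing of the $2g$ receivers. The family $\mathcal S$ of nonempty sets of size below $g$ lies in $\mathcal W$ for every pairing.

The square matrix $K=(\mathbf 1[A\cap U\ne\emptyset])_{U,A\in\mathcal S}$ is invertible. Indeed,
$$\mathbf 1[A\cap U\neq\emptyset]=\sum_{\emptyset\neq C\subseteq A\cap U}(-1)^{|C|+1},$$
so $K=P\Lambda P^{\mathsf T}$. Here $P$ is the triangular inclusion matrix of $\mathcal S$, with unit diagonal, and $\Lambda$ is diagonal with entries $\pm1$.

For each pairing, give weight $\eta$ to every member of $\mathcal W\setminus\mathcal S$. Choose the weights on $\mathcal S$ so that (3) gives $(-\log\pi(U))_{U\in\mathcal S}=K\mathbf 1$. These weights tend to 1 as $\eta\to0$. For small $\eta>0$ all weights are positive, and Lemma 1(2) supplies the models. ∎

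## 9. Summary

**Previous work**

- Dependence is confined to the links leaving one router, and SLTD2 recovers the tree of every AJI model.

**This work**

- Dependence may cover unknown, overlapping, connected regions of any size.
- Among faithful regional models, masked links are the only obstruction to identifiability, and CSTD recovers every other link.
- With at most $q$ cells per region, groups of $q+1$ receivers suffice, with an explicit bound on the number of probes.

**Not settled here**

- Identifiability for unfaithful models.
- A criterion for disconnected causes, which by Example 2 must differ from ours.

## References

1. R. Bowden and D. Veitch. Topology inference: escaping the spatial independence straightjacket. Presentation, University of Melbourne.
2. R. Bowden and D. Veitch. Finding the right tree: topology inference despite spatial dependences. *IEEE Trans. Inf. Theory* 64, 2018.
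3. N. G. Duffield, J. Horowitz, F. Lo Presti and D. Towsley. Multicast topology inference from measured end-to-end loss. *IEEE Trans. Inf. Theory* 48, 2002.
4. D. Ghita, K. Argyraki and P. Thiran. Network tomography on correlated links. *ACM IMC*, 2010.
5. Y. Lin, T. He, S. Wang, K. Chan and S. Pasteris. Looking glass of NFV: inferring the structure and state of NFV network from external observations. *IEEE INFOCOM*, 2019.
6. K. D. Smith, S. Jafarpour, A. Swami and F. Bullo. Topology inference with multivariate cumulants: the Möbius inference algorithm. arXiv:2005.07880.
7. D. Chakrabarty and Z. Huang. Testing coverage functions. *ICALP*, 2012.
8. C. Wendler, A. Amrollahi, B. Seifert, A. Krause and M. Püschel. Learning set functions that are sparse in non-orthogonal Fourier bases. *AAAI*, 2021. arXiv:2010.00439.
9. A. W. Marshall and I. Olkin. A multivariate exponential distribution. *J. Amer. Statist. Assoc.* 62, 1967.
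10. M. Chein, M. Habib and M. C. Maurer. Partitive hypergraphs. *Discrete Math.* 37, 1981.
11. A. V. Aho, Y. Sagiv, T. G. Szymanski and J. D. Ullman. Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. *SIAM J. Comput.* 10, 1981.
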